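\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\bbX}{\mathbb X}\newcommand{\bbY}{\mathbb Y}\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}\newcommand{\Y}{\mathcal Y}\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{Max-Structured Non-Convex Optimization Without a Smooth Distance
Generating Function:\\ An $\eps^{-8/3}$ Rate in the $\ell_1$ Geometry}
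\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao's primal-dual smoothing framework finds an $\eps$-near-stationary point of
a max-structured non-convex function with $O(\eps^{-3}\ln^2\eps^{-1})$
gradients. It requires a smooth primal distance generating function, which costs
a power of the dimension when the primal norm is $\ell_1$. We remove both this
requirement and the logarithms in $\eps$. We then show that the primal $\ell_1$
geometry is strictly easier than the Euclidean one. With an $\ell_1$ or $\ell_2$
dual norm, the cross Lipschitz constant $L_{xy}$ contributes
$\widetilde O(L_{xy}^{2/3}\eps^{-8/3})$ gradients in place of
$L_{xy}\eps^{-3}$, for non-linear couplings and arbitrary convex regularizers.
In particular, couplings that are affine in the dual variable need only
$\widetilde O(\eps^{-8/3})$ gradients. We prove that this exponent is optimal
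for deterministic methods.
\end{abstract}

\section{Introduction.}
We study how many gradients are needed to find a near-stationary point of a
max-structured function when the primal space is far from Hilbertian. We begin
with the problem.

\subsection{Problem statement.}
Let $\bbX$ and $\bbY$ be real normed spaces of finite dimensions $d$ and $n$. We
write $\|\cdot\|$ for either norm and $\|\cdot\|_*$ for its dual. Following
Zhao~\cite{Zhao}, we consider
\begin{equation}\label{eq:main}
q^*:=\inf_{x\in\bbX}\Big\{q(x):=r(x)+\max_{y\in\Y}\,[\Phi(x,y)-g(y)]\Big\}.
\end{equation}
Here $r$ is closed and convex with a nonempty closed domain $\X$, the set $\Y$ is
nonempty, compact and convex, and $g$ is convex and continuous on $\Y$. The
function $\Phi$ is differentiable near $\X\times\Y$ and concave in $y\in\Y$. We
are given $x_1\in\X$ with $q(x_1)-q^*\le\Delta$. The first assumption is that
of~\cite{Zhao} and is in force throughout.

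\begin{assumption}[Smoothness and weak convexity]\label{as:smooth}
For all $x,x'\in\X$ and $y,y'\in\Y$,
\begin{equation}\label{eq:lip}
\begin{aligned}
\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|_*&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|_*&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|,
\end{aligned}
\end{equation}
and $\Phi(x',y)\ge\Phi(x,y)+\ip{\nabla_x\Phi(x,y)}{x'-x}-\frac\gamma2\|x'-x\|^2$,
where $0<\gamma\le L_{xx}$. We put $\kappa:=L_{xx}/\gamma$.
\end{assumption}

Zhao also needs a $C^2$, 1-strongly convex distance generating function (DGF)
$\omega_\X$ whose gradient is $\beta_\X$-Lipschitz on $\X$. If $\bbX=\ell_1^d$
and $\X$ has an interior point, this forces $\beta_\X\ge d$. Indeed, the entries
of the Hessian are at most $\beta_\X$, while averaging its quadratic form over
sign vectors shows that its trace is at least $d^2$. We use a weaker condition.

\begin{assumption}[Local prox-functions]\label{as:prox}
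There is $\beta\ge1$ with the following property. For each $x\in\X$ and
$\delta>0$ we have a function $V$, continuously differentiable near $\X$, with
$V(x)=0$ and $\nabla V(x)=0$. On $\{x'\in\X:\|x'-x\|\le\delta\}$ it is
1-strongly convex and satisfies $\|\nabla V\|_*\le\beta\delta$.
\end{assumption}

Zhao's Bregman divergence $D_{\omega_\X}(\cdot,x)$ qualifies with
$\beta=\beta_\X$. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is
$(p-1)$-strongly convex in $\ell_p$~\cite{BMN}. Multiples of $\|\cdot-x\|_p^2$
therefore give $\beta=1/(p-1)$ in $\ell_p^d$. With $p=1+1/\ln d$ they give
$\beta=e^2\ln d$ in $\ell_1^d$, $d\ge3$. Our faster rate holds in the following
setting.

\begin{assumption}[Primal $\ell_1$ geometry]\label{as:l1}
We have $\bbX=\ell_1^d$ and $\bbY\in\{\ell_1^n,\ell_2^n\}$. The set $\Y$ lies in
the unit ball, and~\eqref{eq:lip} holds on $\bbX\times\{y:\|y\|\le2\}$.
\end{assumption}

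\subsection{Applications.}
All three applications in~\cite{Zhao} have $L_{yy}=0$. They take two forms.

\begin{example}[Robust learning and finite maxima]
Let $\Phi(x,y)=\sum_iy_if_i(x)$, and let $\Y$ be a closed convex subset of the
simplex in $\ell_1^n$. Assumption~\ref{as:l1} holds if all first and second
partial derivatives of the $f_i$ are bounded by $L_{xy}$ and $L_{xx}/2$,
respectively. The regularizer $r$ may be an $\ell_1$ penalty or the indicator of
a simplex, for instance.
\end{example}

\begin{example}[Composite optimization]
Minimizing $\|c(x)\|_2+r(x)$ corresponds to $\Phi(x,y)=\ip{y}{c(x)}$ on the unit
ball of $\ell_2^n$. For $\bbX=\ell_1^d$, the constant $L_{xy}$ need only bound
the Euclidean norms of the columns of the Jacobian of $c$.
\end{example}

\subsection{Convergence criterion: near-stationary point.}
We call $x\in\X$ an \emph{$\eps$-near-stationary} ($\eps$-NS) point if some
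$\hat x\in\X$ satisfies
\begin{equation}\label{eq:ns}
\|x-\hat x\|\le\eps/\gamma\qquad\text{and}\qquad\dist(0,\partial q(\hat x))\le\eps .
\end{equation}
Here $\partial$ is the Fr\'echet subdifferential, and the distance is in the dual
norm. The definition in~\cite{Zhao} asks that, for some $\lambda\in(0,1/\gamma)$,
\begin{equation}\label{eq:zhao}
\|x-\hat x\|\le\lambda\eps/\beta_\X,\qquad\text{where }
\hat x=\argmin\{q+\lambda^{-1}D_{\omega_\X}(\cdot,x)\}.
\end{equation}
By the optimality condition of $\hat x$, \eqref{eq:zhao} implies~\eqref{eq:ns}.
When a smooth DGF is available, our framework delivers~\eqref{eq:zhao} as well.

\subsection{Measure of computational cost.}
As in~\cite{Zhao}, the \emph{primal} and \emph{dual gradient complexities} count
evaluations of $\nabla_x\Phi$ and $\nabla_y\Phi$. Convex auxiliary problems that
do not involve $\Phi$ are solved exactly. In the setting of~\cite{Zhao} these are
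the same Bregman proximal projections as there (Remark~\ref{rem:bpp}). Under
Assumption~\ref{as:l1} they are more elaborate, and we make no claim about
arithmetic cost. The symbol $O$ hides absolute constants. The symbol
$\widetilde O$ also hides powers of the logarithms of $d$, $n$ and the displayed
bound.

\subsection{Related work.}
\underline{\emph{The Euclidean setting.}} Bounds of order $\eps^{-3}$, up to
logarithms, appear in~\cite{Theku,KM,LJJ,OLR}. Pan, Zheng and Li~\cite{PZL}
recently proved that the deterministic complexity is
$\Theta(L^2D\Delta\eps^{-3})$, where $L$ is the joint smoothness constant and $D$
is the diameter of $\Y$; see also~\cite{WGY,ZXS}. Their hard instance is affine
in $y$. Thus $L_{yy}=0$ does not by itself lower the exponent.

\underline{\emph{Non-Euclidean primal spaces.}} Both~\cite{Zhao} and the
non-Euclidean extension in~\cite{OLR} use a smooth primal DGF.
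Zhao~\cite[Section~8]{Zhao} lists the removal of this hypothesis and the proof of
lower bounds as open problems. General DGFs have been treated for non-convex
minimization without max-structure~\cite{FH}.

\underline{\emph{Matrix games.}} Karmarkar, O'Carroll and
Sidford~\cite{KOS25,KOS26} solve bilinear games between a simplex and a simplex
or Euclidean ball with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products.
This matches the lower bound of Kornowski and Shamir~\cite{KS}, and it is the
closest precedent for our exponent. We borrow from~\cite{KOS25,KOS26} the idea of
keeping a model of the coupling matrix and correcting it by a rank-one update
whenever a step fails. Their control of the changing local norm uses several
proximal centers. We use a running maximum of the iterates instead, which combines
with acceleration and with arbitrary $r$ and $g$.

\subsection{Main contributions.}
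We prove three results, which Table~\ref{tab} compares with earlier bounds.

First, we extend the main complexity theorem of~\cite{Zhao} to
Assumption~\ref{as:prox} and remove its logarithms in $\eps$
(Theorem~\ref{thm:general}). In $\ell_1^d$ the dependence on $d$ drops from
polynomial to polylogarithmic.

Second, under Assumption~\ref{as:l1} we reduce the term $\gamma L_{xy}\eps^{-3}$
to $\widetilde O(\gamma L_{xy}^{2/3}\eps^{-8/3})$ (Theorem~\ref{thm:l1}). This
is our main result. When $L_{yy}=0$, the whole complexity is
$\widetilde O(\eps^{-8/3})$.

Third, we prove that deterministic methods cannot improve this term
(Theorem~\ref{thm:lower}). For a Euclidean dual norm, we also prove that a term of
order $\eps^{-3}$ is unavoidable when $L_{yy}>0$. With this dual norm and
$\kappa=O(1)$, our bounds on the total number of gradients match in every
parameter, up to logarithms.

\begin{table}[t]\centering\small
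\caption{Leading terms as $\eps\to0$, with $\Delta$, $\beta$, $\beta_\X$ and the
size of $\Y$ suppressed. The primal complexity is the dual complexity times the
last column.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}\hline
Result & Geometry & Dual gradients & Primal factor\\\hline
Zhao~\cite{Zhao} & smooth DGF &
$\gamma(L_{xy}+\sqrt{\gamma L_{yy}})\eps^{-3}\ln\eps^{-1}$ & $\sqrt\kappa\ln\eps^{-1}$\\
Pan et al.~\cite{PZL} & Euclidean & $L^2\eps^{-3}$ & $1$\\\hline
Theorem~\ref{thm:general} & Assumption~\ref{as:prox} &
$\gamma(L_{xy}+\sqrt{\gamma L_{yy}})\eps^{-3}$ & $\sqrt\kappa\ln(2\kappa)$\\
Theorem~\ref{thm:l1} & Assumption~\ref{as:l1} &
$\widetilde O\big(\gamma L_{xy}^{2/3}\eps^{-8/3}+\gamma\sqrt{L_{xx}L_{yy}}\,\eps^{-3}\big)$
& $\sqrt\kappa\ln(2\kappa)$\\\hline
Lower bound & $\ell_1^d\times\ell_2^n$ &
$\gamma L_{xy}^{2/3}\eps^{-8/3}+\gamma\sqrt{\gamma L_{yy}}\,\eps^{-3}$ & ---\\\hline
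\end{tabular}
\end{table}

\subsection{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:lemmas} collect the tools.
Section~\ref{sec:frame} gives the outer framework and states the upper bounds.
Its sub-problems are solved in Section~\ref{sec:spp}, using an accelerated
proximal gradient (APG) method from Section~\ref{sec:apg}.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl}
lists open questions.

\section{Preliminaries.}\label{sec:prelim}
\subsection{Bregman divergences.}
Write $D_\omega(v,z):=\omega(v)-\omega(z)-\ip{\nabla\omega(z)}{v-z}$. Suppose
that $F-\omega$ is convex on a convex set, and that $F$ attains its minimum over
this set at a point $v^+$ where $\omega$ is differentiable. The optimality
condition then gives, on that set,
\begin{equation}\label{eq:three}
F(v)\ge F(v^+)+D_\omega(v,v^+).
\end{equation}
As in~\cite[Sections~2.2--2.3]{Zhao}, $\Y$ carries a DGF $\omega_\Y$ that is
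continuous and 1-strongly convex on $\Y$ and essentially smooth. Its proximal
projections land at points where it is differentiable. We fix one such point
$z_0\in\Y$ and put $\Omega_\Y:=1+\max_{v\in\Y}D_{\omega_\Y}(v,z_0)$.

\subsection{Weighted divergences.}
Absolute values, maxima and inequalities of vectors are coordinatewise. For a
positive vector $w$, let $\omega_w$ be the separable $C^2$ function that vanishes
at $0$ together with its gradient and has second derivatives $1/\max(w_i,|v_i|)$.
It is a variant of the hyperbolic entropy of~\cite{GHS}. We write $D_w$ for its
divergence, and we attach a Euclidean norm to each positive vector $m$:
\begin{equation}\label{eq:Dw}
D_w(v,z)=\sum_i\int_{z_i}^{v_i}\frac{v_i-t}{\max(w_i,|t|)}\,dt,
\qquad \|a\|_m^2:=\sum_i\frac{a_i^2}{m_i}.
\end{equation}
By the Cauchy--Schwarz inequality, $\|a\|_1^2\le\|m\|_1\|a\|_m^2$.

\section{Important lemmas.}\label{sec:lemmas}
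\subsection{A lemma on running maxima.}
Part (iv) below is the key point. Raising $w$ to cover a new iterate lowers the
divergence in proportion to the mass added. This will keep the running maximum of
all iterates small in $\ell_1$.

\begin{lemma}\label{lem:w}
Let $v,z\in\R^d$ and $w>0$.
\begin{enumerate}
\item[(i)] If $m\ge\max(w,|v|,|z|)$, then $D_w(v,z)\ge\frac12\|v-z\|_m^2$.
\item[(ii)] If $|z|\le w$, then $\sum_{i:|v_i|>2w_i}|v_i|\le8D_w(v,z)$.
\item[(iii)] If $w\ge1/d$ and $\|v\|_1,\|z\|_1\le1$, then
$\|\nabla\omega_w(v)\|_\infty\le1+\ln d$ and $D_w(v,z)\le4(1+\ln d)$.
\item[(iv)] If $w^+=\max(w,|z|)$, then
\[
D_w(v,z)-D_{w^+}(v,z)\ge\frac18\sum_i\big[(w_i^+-2|v_i|)_+-(w_i-2|v_i|)_+\big]\ge0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the denominator in~\eqref{eq:Dw} is at most $m_i$. For (ii), if
$|v_i|>2w_i$, the same bound shows that the $i$-th term is at least
$(|v_i|/2)^2/(2|v_i|)$. For (iii), use $\int_0^1dt/\max(1/d,t)=1+\ln d$ and
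$D_w(v,z)\le\ip{\nabla\omega_w(v)-\nabla\omega_w(z)}{v-z}$.

For (iv), consider one coordinate with $|z|>w$, and let $I$ be the interval
between $v$ and $z$. For $b\in[w,|z|]$ we have
$-\frac{d}{db}D_b(v,z)=b^{-2}\int_{I\cap[-b,b]}|v-t|\,dt\ge0$. If $b\ge2|v|$, then
$I\cap[-b,b]$ has endpoint $v$ and length at least $b/2$, so this quantity is at
least $1/8$. Integrate over $b$.
\end{proof}

\subsection{A lemma on the coupling.}
In the $\ell_1$ geometry a single matrix describes the coupling, with an error
that does not depend on the cross constant.

\begin{lemma}\label{lem:J}
Let Assumption~\ref{as:l1} hold with $(L_{xx},L_{xy},L_{yy})=(\kappa,G,H)$. Fix
$s\in(0,1]$, and put
\[
R:=4+\sqrt{H/\kappa},\qquad \nu:=3\kappa R\,\big(34+\log_2(R/s)\big).
\]
There is a matrix $J$ in
$\mathcal M:=\{M\in\R^{n\times d}:\|Me_i\|_*\le G\text{ for all }i\}$ such that,
for $\|x\|,\|x'\|\le1$ and $y,y'\in\Y$,
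\begin{align}
\|\nabla_y\Phi(x',y)-\nabla_y\Phi(x,y)-J(x'-x)\|_*&\le\nu\max(\|x'-x\|,s),\label{eq:Ja}\\
\|\nabla_x\Phi(x,y')-\nabla_x\Phi(x,y)-J^\top(y'-y)\|_*&\le\nu(\|y'-y\|+s).\label{eq:Jb}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:J}.\end{proof}

\section{A localized proximal framework for finding an $\eps$-NS point.}\label{sec:frame}

\begin{algo}[Outer framework]\label{alg:outer}
Set $\lambda:=1/(109\gamma)$, $\delta:=\lambda\eps/\beta$ and
$\eta:=\gamma\delta^2/25$. For $k=1,2,\dots$:
\begin{enumerate}
\item Let $\cC:=\{x\in\X:\|x-x_k\|\le\delta\}$, and let $V$ be the prox-function
for $(x_k,\delta)$.
\item Find $x_{k+1}\in\cC$ such that
\begin{equation}\label{eq:sub}
q(x_{k+1})+\gamma V(x_{k+1})\le\min_{x\in\cC}\{q(x)+\lambda^{-1}V(x)\}+\eta .
\end{equation}
\item If $\gamma V(x_{k+1})\le2\eta$, stop and return $x_k$.
\end{enumerate}
\end{algo}

\subsection{Bound on the number of iterations.}
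\begin{lemma}\label{lem:outer}
Algorithm~\ref{alg:outer} returns an $\eps$-NS point within $1+\Delta/\eta$
iterations. If $V=D_{\omega_\X}(\cdot,x_k)$ and $\beta=\beta_\X$, this point also
satisfies~\eqref{eq:zhao}.
\end{lemma}
\begin{proof}
If iteration $k$ does not stop, taking $x=x_k$ in~\eqref{eq:sub} gives
$q(x_{k+1})<q(x_k)-\eta$. This bounds the number of iterations.

Suppose it stops. Then $\|x_{k+1}-x_k\|\le2\delta/5$. The function
$Q:=q+\lambda^{-1}V$ is $108\gamma$-strongly convex on $\cC$. Its minimizer
$\hat x$ over $\cC$ therefore satisfies
\[
54\gamma\|x_{k+1}-\hat x\|^2\le Q(x_{k+1})-Q(\hat x)\le\eta+108\gamma V(x_{k+1})\le217\eta .
\]
Hence $\|x_{k+1}-\hat x\|<\delta/2$ and $\|x_k-\hat x\|<\delta$. The ball
constraint is inactive, so $-\lambda^{-1}\nabla V(\hat x)\in\partial q(\hat x)$.
This vector has norm at most $\beta\delta/\lambda=\eps$. In the Bregman case $Q$
is convex on all of $\X$, so $\hat x$ is its global minimizer.
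\end{proof}

\subsection{The primal and dual gradient complexities.}
We implement Step~2 by Algorithm~\ref{alg:spp} of Section~\ref{sec:spp}. The
resulting method is deterministic.

\begin{theorem}[General norms]\label{thm:general}
Under Assumptions~\ref{as:smooth} and~\ref{as:prox}, Algorithm~\ref{alg:outer}
finds an $\eps$-NS point with dual gradient complexity
\[
T_{\rm d}=O\bigg(\Big(1+\frac{\beta^2\gamma\Delta}{\eps^2}\Big)
\Big(1+\frac{\beta\sqrt{\Omega_\Y}\,(L_{xy}+\sqrt{\gamma L_{yy}})}{\eps}\Big)\bigg)
\]
and primal gradient complexity $O(\sqrt\kappa\ln(2\kappa)\,T_{\rm d})$.
\end{theorem}

\begin{theorem}[Primal $\ell_1$ geometry]\label{thm:l1}
Under Assumptions~\ref{as:smooth} and~\ref{as:l1}, Algorithm~\ref{alg:outer}
finds an $\eps$-NS point with dual gradient complexity
\[
T_{\rm d}=\widetilde O\bigg(\Big(1+\frac{\gamma\Delta}{\eps^2}\Big)
\Big(\kappa+\Big(\frac{L_{xy}}{\eps}\Big)^{2/3}+\frac{\sqrt{L_{xx}L_{yy}}}{\eps}\Big)\bigg)
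\]
and primal gradient complexity $O(\sqrt\kappa\ln(2\kappa)\,T_{\rm d})$.
\end{theorem}

\begin{proof}[Proof of both theorems]
We have $\gamma\delta=\eps/(109\beta)$, so
$\Delta/\eta=O(\beta^2\gamma\Delta/\eps^2)$. Put
\begin{equation}\label{eq:GH}
G:=\frac{L_{xy}}{\gamma\delta},\qquad H:=\frac{L_{yy}}{\gamma\delta^2}.
\end{equation}
Algorithm~\ref{alg:spp} proceeds in trials, each using two dual gradients and
$O(\sqrt\kappa\ln(2\kappa))$ primal gradients. By Proposition~\ref{prop:I},
$O(1+\sqrt{\Omega_\Y}(G+\sqrt H))$ trials achieve~\eqref{eq:sub}. Under
Assumption~\ref{as:l1} we use the prox-function of Section~\ref{sec:setup}, for
which $\beta=O(\ln^2(2dn))$. By Proposition~\ref{prop:II},
$\widetilde O(\kappa+G^{2/3}+\sqrt{\kappa H})$ trials then suffice. Multiply by
the bound of Lemma~\ref{lem:outer}.
\end{proof}

\section{A non-Hilbertian APG method for weakly convex functions.}\label{sec:apg}
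In~\cite{Zhao}, the DGF is added to $\Phi$ to obtain a smooth convex function,
which requires the DGF to be smooth. We leave $\Phi$ non-convex and adapt
Nesterov's estimate sequences~\cite{Nes} to it.

\begin{lemma}\label{lem:apg}
Let $\Theta$ be closed and $\mu$-strongly convex with domain $\cU$, and let
$\kappa\ge1$. Let $\phi$ be $(\mu/3)$-weakly convex on $\cU$, with a
$\kappa\mu$-Lipschitz gradient. Suppose that $P:=\phi+\Theta$ is $\mu$-strongly
convex. Given $u\in\cU$, one can use $O(\sqrt\kappa\ln(2\kappa))$ gradients of
$\phi$ to find $x\in\cU$ and $\xi\in\nabla\phi(x)+\partial\Theta(x)$ with
$\|\xi\|_*\le\frac\mu4\|x-u\|$.
\end{lemma}
\begin{proof}
Let $l_v$ be the linearization of $\phi$ at $v$, and put
$\theta:=1/(2\sqrt\kappa)$. Start from $\psi_0:=l_u+\Theta$ and
$x_0=z_0:=\argmin\psi_0$, and iterate
\begin{align*}
v_t&:=(1-\theta)x_t+\theta z_t,& \psi_{t+1}&:=(1-\theta)\psi_t+\theta(l_{v_t}+\Theta),\\
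z_{t+1}&:=\argmin\psi_{t+1},& x_{t+1}&:=(1-\theta)x_t+\theta z_{t+1}.
\end{align*}
Let $x^*$ minimize $P$, and define
\[
\mathcal E_t:=P(x_t)-P(x^*)+\psi_t(x^*)-\psi_t(z_t)
\ge\tfrac\mu2\big(\|x_t-x^*\|^2+\|z_t-x^*\|^2\big).
\]
Smoothness, weak convexity and the strong convexity of $\psi_t$ give
\begin{align*}
P(x_{t+1})&\le(1-\theta)\big[P(x_t)+\tfrac\mu6\theta^2\|z_t-x_t\|^2\big]
+\theta(l_{v_t}+\Theta)(z_{t+1})+\tfrac\mu8\|z_{t+1}-z_t\|^2,\\
\psi_{t+1}(z_{t+1})&\ge(1-\theta)\psi_t(z_t)+\theta(l_{v_t}+\Theta)(z_{t+1})
+\tfrac\mu4\|z_{t+1}-z_t\|^2,\\
\psi_{t+1}(x^*)&\le(1-\theta)\psi_t(x^*)+\theta\big[P(x^*)+\tfrac\mu6\|v_t-x^*\|^2\big].
\end{align*}
The two terms containing $\mu/6$ add up to at most
$\frac{\mu\theta}4(\|x_t-x^*\|^2+\|z_t-x^*\|^2)$. Hence
$\mathcal E_{t+1}\le(1-\theta/2)\mathcal E_t$.

Put $\varrho:=\|u-x^*\|$. Strong monotonicity of $\partial\Theta$ gives
$\|z_0-x^*\|\le\kappa\varrho$. Therefore
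$\mathcal E_0\le\frac{\kappa\mu}2\|z_0-u\|^2+\frac\mu6\varrho^2\le\frac92\mu\kappa^3\varrho^2$,
and $x_t,z_t,v_t$ all lie within $R_t:=3\kappa^{3/2}\varrho(1-\theta/4)^t$ of
$x^*$.

Let $g_t$ be the slope of the affine function $\psi_t-\Theta$, so that
$-g_t\in\partial\Theta(z_t)$. From $g_{t+1}=(1-\theta)g_t+\theta\nabla\phi(v_t)$,
induction gives $\|g_t-\nabla\phi(x^*)\|_*\le2\kappa\mu R_t$. Thus
$\xi:=\nabla\phi(z_t)-g_t$ satisfies $\|\xi\|_*\le3\kappa\mu R_t\le\mu\varrho/5$
for $t=\lceil8\sqrt\kappa\ln(45\kappa^{5/2})\rceil$. Strong convexity of $P$ then
gives $\|z_t-x^*\|\le\varrho/5$, so $\|z_t-u\|\ge4\varrho/5$. Take $x:=z_t$.
\end{proof}

\section{A first-order method for the saddle-point sub-problems.}\label{sec:spp}
\subsection{Problem setup.}\label{sec:setup}
Fix an outer iteration. Use $(x-x_k)/\delta$ as the primal variable, divide
$\Phi,r,g$ by $\gamma\delta^2$, and divide $V$ by $\delta^2$. We may then assume
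that $x_k=0$ and $\gamma=\delta=1$. The constants in~\eqref{eq:lip} become
$(\kappa,G,H)$, with $G$ and $H$ as in~\eqref{eq:GH}. The function
\[
S(x,y):=\Phi(x,y)+V(x)+r(x)-g(y)
\]
is convex-concave on $\cC\times\Y$, and the goal~\eqref{eq:sub} reads
\begin{equation}\label{eq:goal}
q(\bar x)+V(\bar x)\le\min_{\cC}\{q+109V\}+1/25 .
\end{equation}

Each of the two sides, primal and dual, has a divergence ($D^x$ or $D^y$) and a
local norm $\|\cdot\|_m$. A side is of one of two kinds.
\begin{itemize}
\item On a \emph{fixed} side, the divergence is $D_V$ or $D_{\omega_\Y}$, and
$\|\cdot\|_m$ denotes the given norm.
\item On a \emph{weighted} side, the divergence $D_w$ and the norm $\|\cdot\|_m$
are given by~\eqref{eq:Dw}, and the vectors $w,m$ grow during the run. Initially
$w^x=m^x=1/d$ and $w^y=m^y=\max(1/n,|z_0|)$.
\end{itemize}
For an integer $N\ge1$ chosen below, put
\[
B_x:=3\chi_xN^2,\qquad B_y:=\frac{N^2}{900\,\Omega},\qquad
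\tau:=\frac{\sqrt{B_xB_y}}{4N},\qquad \zeta:=\frac{B_y}{2N^3}.
\]
The remaining parameters depend on the setting.

\underline{\emph{Setting I (Assumption~\ref{as:prox}).}} Both sides are fixed.
Put $\Omega:=\Omega_\Y$, $\chi_x=\chi_y:=1$ and $\vartheta:=\infty$.

\underline{\emph{Setting II (Assumption~\ref{as:l1}).}} The primal side is
weighted. Put
\[
\Omega:=5+4\ln(dn),\qquad\chi_x:=170\,\Omega,\qquad\vartheta:=4B_x\Omega/N,
\qquad V:=\chi_x\,\omega_{1/d}.
\]
By Lemma~\ref{lem:w}(i) and (iii), $V$ is a prox-function with
$\beta=\chi_x(1+\ln d)$. If $\bbY=\ell_1^n$, the dual side is weighted and
$\chi_y:=\chi_xB_x/B_y=O(\Omega^3)$. If $\bbY=\ell_2^n$, it is fixed, with
$\omega_\Y=\frac12\|\cdot\|_2^2$, $m^y\equiv1$ and $\chi_y:=1$.

In both settings the initial divergences satisfy $B_xD^x(\cdot,0)=3N^2V$ and
$D^y(\cdot,z_0)\le\Omega-1$ on $\Y$. We abbreviate
$\mathbf D(x,v;u,z):=B_xD^x(x,u)+B_yD^y(v,z)$.

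\subsection{Algorithm statement.}
As in~\cite{Theku}, the dual variable is accelerated, and the primal variable
approximately responds to the dual average. Each step is a
prediction-correction pair in the manner of Mirror-Prox~\cite{Nem}, with a matrix
$M$ modelling the coupling. Steps are confined to small divergence balls. When
this constraint is active, the step is damped by the device of~\cite{CHJJS}.

\begin{algo}[Sub-problem solver]\label{alg:spp}
Initialize $A:=0$, $u:=0$, $y=z:=z_0$, $M:=0$, $\rho^x:=B_xD^x(\cdot,0)$ and
$\rho^y:=B_yD^y(\cdot,z_0)$. Repeat the following \emph{trial} until $N$ trials
have been accepted.
\begin{enumerate}
\item Put $\alpha:=\sqrt{A+1}$, $A':=A+\alpha$, $\tilde y:=(Ay+\alpha z)/A'$, and
\[
\cU:=\{x'\in\cC:B_xD^x(x',u)\le\vartheta\},\qquad
\cZ:=\{v\in\Y:B_yD^y(v,z)\le\vartheta\}.
\]
\item \emph{Prediction.} Let $P:=+\infty$ outside $\cU$, and for $x'\in\cU$ let
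\begin{multline*}
P(x'):=A'S(x',\tilde y)+\rho^x(x')\\
+\max_{v\in\cZ}\big\{\alpha\ip{\nabla_y\Phi(u,\tilde y)+M(x'-u)}{v-z}
-\alpha g(v)-B_yD^y(v,z)\big\}.
\end{multline*}
Find $x\in\cU$ and $\xi\in\partial P(x)$ with $\|\xi\|_*\le\frac34N^2\|x-u\|$.
Let $\hat z$ be the maximizer above at $x'=x$, and put
$\hat y:=(Ay+\alpha\hat z)/A'$.
\item \emph{Correction.} Put $h:=\nabla_y\Phi(x,\tilde y)$. Let $\underline S$ be
$S(\cdot,\hat y)$ with $\Phi(\cdot,\hat y)+V$ replaced by its linearization at
$x$. Let $(u^+,z^+)$ minimize
\[
W(x',v):=A'\underline S(x')+\rho^x(x')-\alpha\ip hv+\alpha g(v)+B_yD^y(v,z)
\]
over $\cC\times\Y$ subject to $\mathbf D(x',v;u,z)\le\vartheta$. Write a Lagrange
multiplier of this constraint as $1/\sigma-1$, with $\sigma\in(0,1]$.
\item \emph{Test.} On weighted sides, set $m^x:=\max(m^x,|x|,|u^+|)$ and
$m^y:=\max(m^y,|\hat z|,|z^+|)$. Put $(a_1,b_1):=(x-u^+,\hat y-\tilde y)$,
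$(a_2,b_2):=(x-u,z^+-\hat z)$, and
\begin{align*}
E_1&:=\ip{\nabla_x\Phi(x,\hat y)-\nabla_x\Phi(x,\tilde y)}{a_1}-\ip{Ma_1}{b_1},\\
E_2&:=\ip{\nabla_y\Phi(x,\tilde y)-\nabla_y\Phi(u,\tilde y)}{b_2}-\ip{Ma_2}{b_2}.
\end{align*}
Accept if $E_i\le2\tau\|a_i\|_m\|b_i\|_m+\zeta$ for $i=1,2$.
\item \emph{If accepted,} set $y:=(Ay+\sigma\alpha\hat z)/(A+\sigma\alpha)$,
$A:=A+\sigma\alpha$ and $(u,z):=(u^+,z^+)$. On a weighted primal side, raise
$w=w^x$ to $w^+:=\max(w,|u^+|)$ and subtract
$B_x[D_w(\cdot,u^+)-D_{w^+}(\cdot,u^+)]$ from $\rho^x$. Update a weighted dual
side in the same way, using $w^y,z^+,B_y,\rho^y$.
\item \emph{If rejected,} let $(a,b)$ be a pair that fails the test. Add to each
entry $M_{ji}$ the number $\tau a_ib_j/(m^x_im^y_j\|a\|_m\|b\|_m)$. Then project
$M$ onto $\mathcal M$ in the norm given by
$\|M\|_{\rm F}^2:=\sum_{i,j}m^x_im^y_jM_{ji}^2$.
\end{enumerate}
Return $\bar x:=A^{-1}\sum_{t=1}^N\sigma_t\alpha_tx^t$, where
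$(\sigma_t,\alpha_t,x^t)$ is $(\sigma,\alpha,x)$ in the $t$-th accepted trial.
\end{algo}

The multiplier in Step~3 exists because $(u,z)$ is a Slater point. In Setting~I
we have $\sigma=1$, and we read $(1-\sigma)\vartheta$ as $0$. Up to an affine
function, $\rho^x$ always equals $B_x$ times the function generating $D^x$. The
iterate $u$ or $z$ of a weighted side is bounded in absolute value by $w$, and
$w\le m$. Since $\alpha_1=1$ and $\alpha_{t+1}^2=\alpha_t^2+\sigma_t\alpha_t$, we
have $\sigma_t/3\le\alpha_{t+1}-\alpha_t\le1/2$. So every trial has
\begin{equation}\label{eq:alpha}
\alpha\le N\qquad\text{and}\qquad\alpha^2\le A'\le N^2,
\end{equation}
and the final value of $A$ is at least $(\sum_t\sigma_t/3)^2$.

If $\rho^x$ is $3N^2$-strongly convex on $\cC$, then Lemma~\ref{lem:apg}
implements Step~2 with $\phi=A'\Phi(\cdot,\tilde y)$ and $\mu=3N^2$. A trial then
costs two dual gradients and $O(\sqrt\kappa\ln(2\kappa))$ primal gradients. This
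strong convexity is immediate in Setting~I, and we verify it below in Setting~II.

\subsection{Convergence results.}
\begin{lemma}\label{lem:inv}
Suppose that $B_y\ge2\chi_yH$. Suppose also that the tests performed so far all
had $\|\cdot\|^2\le\chi_x\|\cdot\|_m^2$ on $\bbX$ and
$\|\cdot\|^2\le\chi_y\|\cdot\|_m^2$ on $\bbY$. Then, after $t$ accepted trials,
\begin{equation}\label{eq:inv}
AS(x',y)+\rho^x(x')\ge c_t(v)+\mathbf D(x',v;u,z)
\qquad\text{for all }(x',v)\in\cC\times\Y,
\end{equation}
where
$c_t(v):=\sum_{j\le t}[\sigma_j\alpha_jS(x^j,v)+(1-\sigma_j)\vartheta]-\rho^y(v)-tB_y/N$.
If $t=N$ and $\sum_j\sigma_j\ge N/2$, then $\bar x$ satisfies~\eqref{eq:goal}.
\end{lemma}
\begin{proof}
For $t=0$, \eqref{eq:inv} is an equality. A rejected trial changes none of its
terms, and the weight update in Step~5 changes both of its sides equally. It
therefore suffices to treat an accepted trial with the divergences held fixed.

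By~\eqref{eq:three} and complementary slackness in Step~3,
\[
\sigma W(x',v)+(1-\sigma)\mathbf D(x',v;u,z)
\ge\sigma W(u^+,z^+)+(1-\sigma)\vartheta+\mathbf D(x',v;u^+,z^+).
\]
Let $A^+,y^+$ be the updated values of $A,y$. Concavity and
$\underline S\le S(\cdot,\hat y)$ give
$A^+S(x',y^+)\ge(1-\sigma)AS(x',y)+\sigma A'\underline S(x')$. Combining these
two inequalities with~\eqref{eq:inv}, we obtain
\[
A^+S(x',y^+)+\rho^x(x')\ge(1-\sigma)(c_t(v)+\vartheta)+\sigma\Xi+\mathbf D(x',v;u^+,z^+),
\]
where $\Xi:=W(u^+,z^+)+\alpha\ip hv-\alpha g(v)-B_yD^y(v,z)$. It remains to prove
\begin{equation}\label{eq:Xi}
\Xi\ge c_t(v)+\alpha S(x,v)-B_y/N .
\end{equation}

The max term in $P$ has gradient $\alpha M^\top(\hat z-z)=A'M^\top b_1$ at $x$.
Test the inclusion $\xi\in\partial P(x)$ at $u^+\in\cU$, and
apply~\eqref{eq:three} for $\hat z$ at $z^+\in\cZ$. Adding the results gives
\begin{equation}\label{eq:pred}
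W(u^+,z^+)\ge W(x,\hat z)+\mathbf D(u^+,z^+;x,\hat z)-\ip\xi{a_1}-A'E_1-\alpha E_2 .
\end{equation}
Next, $A'(\hat y-\tilde y)=A(y-\tilde y)+\alpha(v-\tilde y)+\alpha(\hat z-v)$.
Use the smoothness and concavity of $\Phi(x,\cdot)$ at $\tilde y$, the convexity
of $g$, and $\alpha^2\le A'$. This gives
\begin{equation}\label{eq:acc}
A'S(x,\hat y)\ge AS(x,y)+\alpha S(x,v)
+\alpha\big[\ip h{\hat z-v}-g(\hat z)+g(v)\big]-\tfrac H2\|\hat z-z\|^2 .
\end{equation}
Now combine~\eqref{eq:pred}, \eqref{eq:acc}, and~\eqref{eq:inv} at $x'=x$. They
show that $\Xi-c_t(v)-\alpha S(x,v)$ is at least
\[
\mathbf D(x,\hat z;u,z)+\mathbf D(u^+,z^+;x,\hat z)
-\tfrac H2\|\hat z-z\|^2-\ip\xi{a_1}-A'E_1-\alpha E_2 .
\]
Each of $D^x,D^y$ here dominates half the squared local norm, by strong convexity
or by Lemma~\ref{lem:w}(i). Moreover,
$\ip\xi{a_1}\le\frac14B_x\|a_1\|_m\|a_2\|_m$ and
$\frac H2\|\hat z-z\|^2\le\frac14B_y\|\hat z-z\|_m^2$. By the test
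and~\eqref{eq:alpha}, the last display is at least
\begin{multline*}
\tfrac{B_x}4\big(\|a_1\|_m^2+\|a_2\|_m^2\big)
+\tfrac{B_y}4\big(\|\hat z-z\|_m^2+\|b_2\|_m^2\big)\\
-2N\tau\big(\|a_1\|_m\|\hat z-z\|_m+\|a_2\|_m\|b_2\|_m\big)-2N^2\zeta .
\end{multline*}
Since $2N\tau=\frac12\sqrt{B_xB_y}$, this is at least $-2N^2\zeta=-B_y/N$. This
proves~\eqref{eq:Xi}, and hence~\eqref{eq:inv}.

For the last claim, $\rho^x$ and $\rho^y$ never increase, by
Lemma~\ref{lem:w}(iv). So~\eqref{eq:inv} and convexity give
$A[S(\bar x,v)-S(x',y)]\le3N^2V(x')+B_y\Omega$. Use $A\ge N^2/36$ and
$S(x',y)\le q(x')+V(x')$, and maximize over $v$.
\end{proof}

\begin{proposition}\label{prop:I}
In Setting~I, let $N:=1+\lceil43\sqrt\Omega\,(G+\sqrt H)\rceil$. Then every trial
is accepted, and $\bar x$ satisfies~\eqref{eq:goal}.
\end{proposition}
\begin{proof}
We have $2\tau\ge G$ and $B_y\ge2H$. Thus the test holds with $M=0$, and
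Lemma~\ref{lem:inv} applies with all $\sigma_j=1$.
\end{proof}

\begin{remark}\label{rem:bpp}
Setting~I does not use the boundedness of $\cC$. With a smooth DGF we may
therefore take $\cC=\X$ in Algorithm~\ref{alg:outer}. Every auxiliary problem is
then a Bregman proximal projection for $r$ or for $g$.
\end{remark}

\begin{proposition}\label{prop:II}
In Setting~II, let $\nu$ be given by Lemma~\ref{lem:J} with
$s:=1/(3600\,\Omega N^2)$. Let $N$ be the least positive integer such that
\begin{equation}\label{eq:N}
B_y\ge2\chi_yH,\qquad\tau\ge\nu\sqrt{\chi_x\chi_y},\qquad N\tau^2>4G^2\chi_x\chi_y .
\end{equation}
Then $N=\widetilde O(\kappa+G^{2/3}+\sqrt{\kappa H})$. Algorithm~\ref{alg:spp}
stops within $2N$ trials, and $\bar x$ satisfies~\eqref{eq:goal}.
\end{proposition}
\begin{proof}
We have $N/6\le\tau\le N$ and $\kappa R=4\kappa+\sqrt{\kappa H}$. The numbers
$\chi_x,\chi_y$ are $O(\Omega^3)$ and do not depend on $N$. This gives the bound
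on $N$.

\emph{Step 1: the weights stay small.} We show by induction that the hypotheses
of Lemma~\ref{lem:inv} hold during the first $2N$ trials. Suppose they hold up to
the start of some trial. Consider a weighted side, and drop the labels $x,y$ from
its $B,\rho,w,m,\chi$. Its initial weight has mass at most $2$. Summing
Lemma~\ref{lem:w}(iv) over the accepted trials shows that $\rho$ has decreased by
at least $\frac B8(\|w\|_1-4)_+$ at every point of the unit ball.

Evaluate~\eqref{eq:inv} at a saddle point $(x',v)$ of $S$ on the compact set
$\cC\times\Y$. There $AS(x',y)\le\sum_j\sigma_j\alpha_jS(x^j,v)$. Initially
$\rho^x\le B_x\Omega$ and $\rho^y+B_y\le B_y\Omega\le B_x\Omega$. Consequently
\begin{equation}\label{eq:mass}
\tfrac B8(\|w\|_1-4)_++\vartheta\sum_{j\le t}(1-\sigma_j)\le2B_x\Omega .
\end{equation}
In particular $\|w^x\|_1+2\le\chi_x$. By Lemma~\ref{lem:w}(i), $\rho^x$ is
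therefore $3N^2$-strongly convex on $\cC$, as the prediction step requires.

Each trial, including the current one, enters two points into the maximum
defining $m$. Both have divergence at most $\vartheta/B$ from the iterate of that
trial. Lemma~\ref{lem:w}(ii) and the monotonicity of $w$ give
\[
\|m\|_1\le2\|w\|_1+4N\cdot8\vartheta/B\le8+160\,\Omega B_x/B\le\chi .
\]
Hence $\|\cdot\|_1^2\le\chi\|\cdot\|_m^2$ in the current test, which closes the
induction.

\emph{Step 2: few trials are rejected.} Let $J$ be the matrix of
Lemma~\ref{lem:J}, and suppose that $(a,b)$ fails the test. Both vectors have
norm at most $2$, and $2\nu s\le2Ns=\zeta$. So~\eqref{eq:Ja} or~\eqref{eq:Jb},
together with~\eqref{eq:N}, gives
\[
\ip{(J-M)a}b>2\tau\|a\|_m\|b\|_m-\nu\|a\|\,\|b\|\ge\tau\|a\|_m\|b\|_m .
\]
In particular $a,b\ne0$. The matrix added to $M$ has $\|\cdot\|_{\rm F}$-norm
$\tau$, and its inner product with $J-M$ exceeds $\tau^2$. Since
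$J\in\mathcal M$, each rejection lowers $\|J-M\|_{\rm F}^2$ by at least $\tau^2$.

This potential rises only when $m^x$ or $m^y$ grows. If $\bbY=\ell_1^n$, the
entries of $J-M$ are always at most $2G$ in absolute value. If $\bbY=\ell_2^n$,
its columns always have Euclidean norm at most $2G$. In either case, the initial
value of the potential and all its increases total at most $4G^2\chi_x\chi_y$.
By~\eqref{eq:N}, fewer than $N$ of the first $2N$ trials are rejected.

Thus the algorithm stops within $2N$ trials. Inequality~\eqref{eq:mass} also
holds after the last one and gives $\sum_j\sigma_j\ge N/2$.
Lemma~\ref{lem:inv} completes the proof.
\end{proof}

\section{Lower complexity bounds.}\label{sec:lower}
A deterministic method starts at $0$ and knows $r$, $g$, $\Y$ and the constants.
Each of its queries returns one partial gradient of $\Phi$, and may also return
the value of $\Phi$. The method is otherwise unrestricted.

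\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let
$\eps\le c\min\{L_{xy},\sqrt{\gamma\Delta}\}$, and let $Q\ge1$ be an integer. Let
$\bbX=\ell_1^d$, $r=2\eps\|\cdot\|_1$ and $g=0$, and let $\Y$ be the unit ball of
$\bbY\in\{\ell_1^n,\ell_2^n\}$. Consider a deterministic method that uses at most
$Q$ queries and finds an $\eps$-NS point of every such problem with
$q(0)-q^*\le\Delta$ that satisfies Assumptions~\ref{as:smooth} and~\ref{as:l1}.
For suitable $d$ and $n$, polynomial in $Q$ and in the bounds below:
\begin{enumerate}
\item[(a)] its primal and dual gradient complexities are each at least
$c\,\gamma\Delta L_{xy}^{2/3}\eps^{-8/3}$, even if $L_{yy}=0$;
\item[(b)] if $\bbY=\ell_2^n$, its dual gradient complexity is also at least
$c\,\gamma\Delta\sqrt{\gamma L_{yy}}\,\eps^{-3}$.
\end{enumerate}
\end{theorem}

The proof uses zero-chains and a resisting oracle~\cite{CDHS}. As
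in~\cite{LTZJ,PZL,WGY}, it inserts inner chains into an outer non-convex chain.
The difficulty here is that a subgradient with small $\ell_\infty$ norm can
perturb all inner chains at once. We control these perturbations with the
$\ell_1$ penalty, and we drive only the first unfinished chain.

\subsection{The hard instances.}
Fix integers $K,T\ge1$. Let $\psi:\R\to[0,1]$ be a $C^2$ function that equals $0$
on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $s\in\R^K$, put
\[
p_k(s):=(1-\psi(s_k))\prod_{j<k}\psi(s_j).
\]
If $\|h\|_\infty\le1$, then $\sum_kp_k(s)h_k$ is multi-affine in the numbers
$\psi(s_j)$ and is bounded by $1$. Its first and second partial derivatives in
$s$ are therefore bounded by absolute constants.

For $\theta>0$, let $\pi:=(1,\theta,\dots,\theta,1)$, indexed by $0,\dots,T$. For
$z\in\R^{K\times(T+1)}$, define
\[
(\mathsf C_\theta z)_{k,j}:=3\sqrt T\,\big(z_{k,j-1}/\pi_{j-1}-z_{k,j}/\pi_j\big),
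\qquad1\le j\le T .
\]
Let $\pi^k$ be the array with $k$-th row $\pi$ and all other rows zero. Then
$\mathsf C_\theta\pi^k=0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|z_{k,0}-z_{k,j}/\pi_j|\le\tfrac13\|\mathsf C_\theta z\|_2 .
\end{equation}

Let $U$ be a non-increasing $C^2$ function with $U(0)=U'(0)=0$, with $U'=0$ on
$[3,\infty)$, and with $U'=-C_0$ on $I:=(-\infty,-1]\cup[1,2]$. With $v$ as the
dual variable, define
\begin{align*}
\Phi^{\rm a}(z,s;v)&:=\sum_k\Big[U(s_k)+\frac{z_{k,0}^2+z_{k,T}^2}2-p_k(s)\sin z_{k,0}
-\frac{1-\cos z_{k,T}}2\sin s_k\Big]+\ip v{\mathsf C_{1/T}z},\\
\Phi^{\rm b}(s;v)&:=\sum_k\Big[U(s_k)+p_k(s)\Big(v_{k,0}-\frac{v_{k,T}\sin s_k}{12}\Big)\Big]
-\frac{\|v\|_2^2+\|\mathsf C_{1/\sqrt T}\,v\|_2^2}2 .
\end{align*}
We use $\Phi^{\rm b}$ only for $\bbY=\ell_2^n$ and $\|v\|_2\le2$. Choose the
absolute constant $C_0$ so that, in both functions, the derivative in $s_k$ is at
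most $-1$ whenever $s_k\in I$.

We hide the coordinates by using $\Phi^\bullet(\mathsf U^\top x;\mathsf V^\top y)$,
where $\bullet\in\{\rm a,b\}$. The columns of $\mathsf U$ have disjoint supports
and unit $\ell_\infty$ norm. The columns of $\mathsf V$ are mutually orthogonal.
For $\bbY=\ell_2^n$ they are unit vectors. For $\bbY=\ell_1^n$ they lie in
$[-1,1]^n$ and have squared Euclidean norm at least $n/2$. In both cases,
\begin{equation}\label{eq:V}
\|b\|_2/\sqrt2\le\|\mathsf Vb\|_*\le\|b\|_1\qquad\text{for all }b.
\end{equation}

\begin{lemma}\label{lem:hard}
Let $\epsilon_0:=10^{-4}$ and
$q^\bullet(x):=2\epsilon_0\|x\|_1+\max_{\|y\|\le1}\Phi^\bullet(\mathsf U^\top x;\mathsf V^\top y)$.
If $\dist(0,\partial q^\bullet(x))\le\epsilon_0$, then the coordinate $s_K$ of
$\mathsf U^\top x$ exceeds $2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}.}
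\emph{Scaling.} The entries of the primal Hessians of $\Phi^{\rm a}$ and
$\Phi^{\rm b}$ are bounded by an absolute constant $C_1\ge1$. Also,
$q^\bullet(0)-\inf q^\bullet=O(K)$. Put $\varrho:=C_1\eps/(\epsilon_0\gamma)$ and
\[
\Phi(x,y):=(\varrho\eps/\epsilon_0)\,\Phi^\bullet(\mathsf U^\top x/\varrho;\mathsf V^\top y),
\qquad\text{so that}\qquad q(x)=(\varrho\eps/\epsilon_0)\,q^\bullet(x/\varrho).
\]
Since $\|\mathsf U^\top x\|_1\le\|x\|_1$, the function $\Phi$ is $\gamma$-smooth
in $x$. The initial gap is $O(K\eps^2/\gamma)$, so we may take $K$ of order
$\gamma\Delta/\eps^2$.

For (a), the columns of $\mathsf C_{1/T}$ have $\ell_1$ norm at most $6T^{3/2}$.
By~\eqref{eq:V}, the cross constant is $O(\eps T^{3/2})$, and we take $T$ of
order $(L_{xy}/\eps)^{2/3}$.

For (b), the derivative in $s_j$ of the coupling term is linear in $v$ and is
$O(1)$ on the unit ball. So the cross constant is $O(\eps)$, which is at most
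$L_{xy}$. The spectral norm of $\mathsf C_{1/\sqrt T}$ is at most $6T$, so the
dual constant is $O(\eps^2T^2/\gamma)$. We take $T$ of order
$\sqrt{\gamma L_{yy}}/\eps$. If this allows no $T\ge1$, then (b) follows from (a).

Since $\eps/\gamma\le\varrho$, Lemma~\ref{lem:hard} shows that a point with
$s_K=0$ is not $\eps$-NS.

\emph{The resisting oracle.} Order the coordinates by increasing $k$, and within
each $k$ as
\[
z_{k,0},v_{k,1},z_{k,1},\dots,v_{k,T},z_{k,T},s_k\quad\text{for }\Phi^{\rm a},
\qquad v_{k,0},\dots,v_{k,T},s_k\quad\text{for }\Phi^{\rm b}.
\]
If a point vanishes beyond its first $i$ coordinates, then the gradient vanishes
beyond its first $i+1$. Indeed, the $\mathsf C$ terms and the $\sin s_k$ terms
link neighbouring coordinates, $p_k$ vanishes when $s_{k-1}\le1$, and
$\psi'(0)=U'(0)=0$.

The adversary fixes the columns of $\mathsf U$ and $\mathsf V$ in this order.
Suppose $i$ columns are fixed. If a query asks for a gradient of the same type
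(primal or dual) as coordinate $i+1$, the adversary fixes column $i+1$.
Otherwise it fixes nothing. Each new column is chosen orthogonal to the
corresponding parts of all queries so far, including the current one. By the
preceding paragraph, every answer depends only on the fixed columns. At the end,
the remaining columns are fixed in the same way, and those of $\mathsf U$ are also
made orthogonal to the output.

These choices are possible. Reserve $Q+2$ coordinates for each column of
$\mathsf U$, so that $d=(Q+2)K(T+2)$ suffices. Take $n=2(Q+K(T+1))$. A new column
of $\mathsf V$ must lie in a subspace of codimension at most $n/2$. For
$\bbY=\ell_1^n$, take an extreme point of the intersection of this subspace with
$[-1,1]^n$. At least $n/2$ of its entries equal $\pm1$.

Unless the method makes $KT$ dual queries, and in case (a) also $KT$ primal
queries, the column of $s_K$ is fixed only at the end. The output then has
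$s_K=0$ and is not $\eps$-NS. \qed

\section{Conclusion and future work.}\label{sec:concl}
A smooth primal DGF is not needed for max-structured non-convex optimization. In
the primal $\ell_1$ geometry, the optimal deterministic exponent for couplings
affine in $y$ is $8/3$. Three questions remain.

First, for large $\kappa$ our bounds leave a gap in the primal complexity and in
the $L_{yy}$ term of Theorem~\ref{thm:l1}. Second, the lower bounds use an
$\ell_1$ penalty, and they cover neither $r\equiv0$ nor randomized methods. Third,
we do not know whether Theorem~\ref{thm:l1} extends to every dual norm that has a
DGF, or whether its auxiliary problems can be made as cheap as proximal
projections.

\appendix
\section{Proof of Lemma~\ref{lem:J}.}\label{app:J}
Put $\Lambda:=3\kappa R$, and note that $H\le\kappa R^2$. Fix $y\in\Y$.

Let $\bar x=\sum_j\lambda_jx_j$ be a convex combination with
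$\|x_j-\bar x\|\le\varrho\le2R$. On the dual ball of radius $2$, the function
$e:=\sum_j\lambda_j\Phi(x_j,\cdot)-\Phi(\bar x,\cdot)$ satisfies
$|e|\le\kappa\varrho^2/2$ and has a $2H$-Lipschitz gradient. A step of length
$t:=\varrho/(2R)\le1$ from $y$ gives $t\|\nabla e(y)\|_*\le\kappa\varrho^2+Ht^2$.
Hence
\begin{equation}\label{eq:jensen}
\Big\|\sum_j\lambda_j\nabla_y\Phi(x_j,y)-\nabla_y\Phi(\bar x,y)\Big\|_*\le\Lambda\varrho .
\end{equation}

Define $J_y\in\mathcal M$ by
$J_ye_i:=[\nabla_y\Phi(Re_i,y)-\nabla_y\Phi(0,y)]/R$, and put
\[
F(x):=\nabla_y\Phi(x,y)-\nabla_y\Phi(0,y)-J_yx .
\]
Then $F(0)=F(Re_i)=0$, and~\eqref{eq:jensen} gives
$\|F(-Re_i)\|_*\le2\Lambda R$. The $\ell_1$ ball of radius $R$ is the convex hull
of the points $\pm Re_i$. A second use of~\eqref{eq:jensen} gives
$\|F\|_*\le4\Lambda R$ on this ball.

We now use the doubling argument behind Marchaud's inequality. Fix $\|x\|\le1$
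and $\|h\|=1$, and put $f(t):=[F(x+th)-F(x)]/t$. For $R/4<t\le R/2$ we have
$\|f(t)\|_*\le32\Lambda$. For $0<t\le R/4$, \eqref{eq:jensen} gives
$\|f(t)-f(2t)\|_*\le\Lambda$. Thus $\|f(t)\|_*\le\Lambda(32+\log_2(R/t))$ for
$0<t\le2$.

Take $J:=J_{z_0}$. The columns of $J_y-J$ have norm at most $4H/R\le2\Lambda$.
Therefore, for $0<t\le2$,
\[
\|\nabla_y\Phi(x+th,y)-\nabla_y\Phi(x,y)-tJh\|_*
\le\Lambda t\,\big(34+\log_2(R/t)\big)\le\nu\max(t,s),
\]
where the last step uses that the middle expression increases with $t$. This
proves~\eqref{eq:Ja}.

Finally, take $t=s$ and integrate along the segment from $y$ to $y'$:
\[
\big|\Phi(x+sh,y')-\Phi(x,y')-\Phi(x+sh,y)+\Phi(x,y)-s\ip{Jh}{y'-y}\big|\le\nu s\|y'-y\| .
\]
Replacing the two differences in $x$ by their linearizations costs at most
$\kappa s^2\le\nu s^2$. Divide by $s$ and maximize over $h$ to
obtain~\eqref{eq:Jb}. \qed

\section{Proof of Lemma~\ref{lem:hard}.}\label{app:hard}
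The max term in $q^{\rm a}$ is a smooth function plus the seminorm
$\|\mathsf V\mathsf C_{1/T}z\|_*$. The max term in $q^{\rm b}$ is differentiable,
because its maximizer $v=\mathsf V^\top y$ is unique. In both cases the hypothesis
gives $\|\mathsf U\xi+2\epsilon_0\varsigma\|_\infty\le\epsilon_0$ for some
$\varsigma\in\partial\|\cdot\|_1(x)$. Here $\xi$ is the primal gradient of
$\Phi^\bullet$ at $t:=\mathsf U^\top x$ and at a maximizer $v$. On the support of
the $j$-th column of $\mathsf U$, first look at an entry of modulus one, and then
take the inner product with $x$. This gives
\begin{equation}\label{eq:kkt}
|\xi_j|\le3\epsilon_0\qquad\text{and}\qquad\xi_jt_j\le0\qquad\text{for all }j.
\end{equation}

By the choice of $C_0$, no $s_k$ lies in $I$. Suppose that $s_K\le2$. Then there
is a first index $k$ with $|s_k|<1$. For this index $p_k=1$, all other $p_j$
vanish, and $\psi'(s_k)=0$. We show that the entry $\xi_{s_k}$
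violates~\eqref{eq:kkt}.

\emph{Case (a).} Write $a:=z_{k,0}$ and $b:=z_{k,T}$. By~\eqref{eq:cs}
and~\eqref{eq:V},
$\ip v{\mathsf C_{1/T}z}=\|\mathsf V\mathsf C_{1/T}z\|_*\ge|a-b|$. Sum the
inequalities $\xi_jt_j\le0$ over all $z$-coordinates. The smooth terms of the rows
other than $k$ contribute non-negatively, so
\[
a^2+b^2/2+|a-b|\le|a| .
\]
Hence $|a|\le1$, $|b|\le1$ and $|b|\ge a^2$. Next, pair $\xi$ with $\pi^k$. This
array lies in the kernel of $\mathsf C_{1/T}$ and has $\ell_1$ norm at most $3$,
so
\[
\big|a+b-\cos a-\tfrac12\sin b\,\sin s_k\big|\le9\epsilon_0 .
\]
Thus $|a|+\frac32|b|>\frac12$. Together with $|b|\ge a^2$, this forces
$|b|\ge1/16$. It follows that
$\xi_{s_k}\le-\frac12(1-\cos\frac1{16})\cos1<-3\epsilon_0$.

\emph{Case (b).} Write $\mathsf C:=\mathsf C_{1/\sqrt T}$ and
$\bar\pi:=\pi^k/\|\pi\|_2^2$, where $2\le\|\pi\|_2^2\le3$.
Averaging~\eqref{eq:cs} with weights $\pi_j^2/\|\pi\|_2^2$ shows that
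$|\ip{e_{k,0}-\bar\pi}{\cdot}|\le\frac13\|\mathsf C\cdot\|_2$. Hence
$e_{k,0}=\bar\pi+\mathsf C^\top\mu$ for some $\|\mu\|_2\le1/3$. The unconstrained
maximizer of $\Phi^{\rm b}(s;\cdot)$ is
\[
v=\Gamma\big(e_{k,0}-\tfrac1{12}\sin(s_k)\,e_{k,T}\big),
\qquad\Gamma:=(\mathrm{Id}+\mathsf C^\top\mathsf C)^{-1}.
\]
We have $\Gamma\bar\pi=\bar\pi$, and the spectral norms of $\Gamma$ and
$\Gamma\mathsf C^\top$ are at most $1$ and $1/2$. So
$\|v-\bar\pi\|_2\le\frac16+\frac1{12}=\frac14$. Therefore $\|v\|_2<1$, and $v$ is
also the constrained maximizer. Moreover $v_{k,T}\ge1/12$, so
$\xi_{s_k}\le-(\cos1)/144<-3\epsilon_0$. \qed

\end{document}
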